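# On the Characterization of Duality Spaces and Duality Costs in the Monge-Kantorovich Problem

Claude

*Autonomous unpublished manuscript*

A probability space is a duality space if Monge-Kantorovich duality holds for all bounded measurable costs on its product with every other probability space. Ramachandran and Rüschendorf proved that the duality spaces with an additional stability property are exactly the perfect spaces. We show that no theorem of this kind is available once stability is dropped. Under the continuum hypothesis, no condition built with quantifiers over points, Borel sets, Borel functions and measures singles out the duality spaces among the subsets of the unit interval. If ZFC is consistent, it proves no characterization by such a formula, even one that may assert the existence of a compact class or a winning strategy. The corresponding problem for costs has a complete solution in ZFC: a bounded Borel cost on a finite product of Polish spaces satisfies duality after every pull-back to arbitrary probability spaces if and only if it has no Cantor diagonal.

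*AMS Subject Classification:* 60A10, 28A35, 49Q22, 03E35
*Key words:* Duality space, marginals, perfect measure, stationary set, Cantor diagonal

## 1 Introduction

Kellerer (1984) proved the Monge-Kantorovich duality theorem for bounded Borel costs on Polish spaces. Ramachandran and Rüschendorf (1995) removed the topology, showing that it is enough for one of the two marginals to be perfect. This raised the problem of describing the *duality spaces*, those for which duality holds whatever the second marginal is.

Ramachandran and Rüschendorf (1996) announced that these are the perfect spaces. In Ramachandran and Rüschendorf (2000) they withdrew that proof. They showed instead that perfectness characterizes the *strong* duality spaces, for which the optimal value is also unchanged when the second σ-algebra is refined. They asked whether every space is a duality space and whether every duality space is strong. Rigo (2020), who records the first question as open, obtained duality without perfectness from continuity assumptions on the cost.

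There are thus two characterization problems, one for spaces and one for costs. We show that they have opposite answers.

For spaces, we call a property of a set of reals $X$ *intrinsic* if it is built from the statements $x\in X$ by negations and by disjunctions of at most continuum many terms. Perfectness is intrinsic. Under the continuum hypothesis (CH), we prove that every intrinsic property shared by all duality spaces of outer measure one is also possessed by a space on which duality fails as badly as possible: the indicator of one fixed closed set has primal value 0 and dual value 1. A forcing version of the argument shows that ZFC, if consistent, cannot prove a characterization by the existence of an auxiliary structure coded by a set of reals either. These statements form Theorem 2. The reason for both is that the validity of duality can depend on whether a subset of $\omega_1$ is stationary.

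For costs, no extra axiom is needed and any finite number of marginals is allowed. On arbitrary probability spaces, duality holds for every bounded measurable cost without an uncountable *diagonal*, a pattern modelled on the identity matrix (Proposition 4). For a bounded Borel cost on Polish spaces, the absence of a Cantor diagonal is equivalent to duality in all formulations, to stability of either optimal value, and to the sufficiency of absolutely continuous couplings for all marginals (Theorem 3). Negative answers in ZFC to the two questions above are by-products, recorded in Section 5.

## 2 Notation and Preliminaries

We refer to Kechris (1995) for descriptive set theory. Let $G=\{0,1\}^{\mathbb N}$ be the Cantor group and $\mathfrak c$ its cardinality. A *Cantor set* is a homeomorphic copy of $G$. Spaces of compact sets carry the Vietoris topology.

If $\mu$ is a finite measure and $T$ is any subset of its space, the *trace* of $\mu$ on $T$ is the measure $A\cap T\mapsto\mu^*(A\cap T)$. A subset of a probability space is *thick* if it has outer measure 1. A thick set is always given the trace probability.

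Let $(X_i,\mathcal A_i,P_i)$, $1\le i\le n$, be probability spaces, with $n\ge2$. A *coupling* is a measure on $\otimes\mathcal A_i$ with marginals $P_i$. A *subcoupling* has marginals at most $P_i$. Write $\oplus f_i$ for the function $\sum f_i(x_i)$. For bounded measurable $h$ put
$$S(h)=\sup\Big\{\int h\,d\mu:\mu\text{ a coupling}\Big\},\qquad I(h)=\inf\Big\{\sum\int f_i\,dP_i:f_i\in\mathcal L^1(P_i),\ h\le\oplus f_i\Big\}.$$
Let $S_{ac}(h)$ be the supremum over couplings $\mu\ll\otimes P_i$. Then $S_{ac}\le S\le I$, and duality is the statement
$$S(h)=I(h).\tag{D}$$

A measurable set is *polar* if it is null for every coupling. A set is *marginally null* if it lies in $\bigcup_i\{x_i\in N_i\}$ for some $P_i$-null sets $N_i$.

**Theorem 1** (Kellerer (1984); see also Haydon and Shulman (1996)). *For Borel probabilities on Polish spaces, (D) holds for all bounded Borel $h$, and every polar Borel set is marginally null.*

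We use two elementary operations. First, a subcoupling $\nu$ with mass $1-t<1$ and marginals $\nu_i$ becomes a coupling when the absolutely continuous measure $t^{1-n}\otimes_i(P_i-\nu_i)$ is added to it.

Second, suppose the marginals of a finite measure $\nu$ have densities $p_i$ with respect to $P_i$. Then $\nu'=\nu/\max(1,p_1,\dots,p_n)$ is a subcoupling equivalent to $\nu$, and
$$\|\nu-\nu'\|\le\sum\int(p_i-1)^+\,dP_i.\tag{1}$$
In particular, polar sets are null for every finite measure with absolutely continuous marginals.

The following lemma is a routine use of the minimax theorem. Related almost everywhere dual problems appear in Beiglböck, Léonard and Schachermayer (2010), Vershik, Zatitskiy and Petrov (2014), and Beiglböck, Nutz and Touzi (2017).

**Lemma 1.** *Let $\mathcal R$ be the set of all couplings or the set of all absolutely continuous couplings. Let $h$ be bounded and measurable, and let $s=\sup_{\rho\in\mathcal R}\int h\,d\rho$. There are bounded measurable $f_i$ with $\sum\int f_i\,dP_i\le s$ such that $h\le\oplus f_i$ holds $\rho$-a.e. for every $\rho\in\mathcal R$.*

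*Consequently, if every polar set is marginally null, then (D) holds for all bounded measurable $h$.*

*Proof:* Assume $0\le h\le1$. Let $f=(f_i)$ range over the weakly compact convex subset of $\prod L^2(P_i)$ given by $0\le f_i\le1$. Let $\nu$ range over the convex cone of measures bounded above by a multiple of some member of $\mathcal R$. The function
$$\Lambda(f,\nu)=\sum\int f_i\,dP_i+\int(h-\oplus f_i)\,d\nu$$
is affine in each variable and weakly continuous in $f$. Using (1) and completing $\nu'$ to a coupling, we get
$$\min_f\Lambda(f,\nu)=\int h\,d\nu-\sum\int(p_i-1)^+dP_i\le\int h\,d\nu'\le s.$$
By the minimax theorem of Fan (1953), some $f$ satisfies $\Lambda(f,\nu)\le s$ for all $\nu$. Take $\nu=0$, and then take large multiples of the restriction of $\rho$ to $\{h>\oplus f_i\}$. This gives the first assertion. For the second, increase the $f_i$ on null sets. □

## 3 Duality Spaces and Intrinsic Properties

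In this section $n=2$. Let $\Omega=G\times G$ with Haar measure $m$. This space is Borel isomorphic to $[0,1]$ with Lebesgue measure, and the spaces under study are its thick subsets. The second marginal $(Y,\mathcal B,Q)$ is an arbitrary probability space.

**Definition 1.** The *intrinsic classes* form the smallest collection of families of subsets of $\Omega$ that contains $\{X:x\in X\}$ for each $x\in\Omega$ and is closed under complements and under unions of at most $\mathfrak c$ members.

An intrinsic condition may thus use arbitrary fixed parameters and may quantify over any fixed set of size $\mathfrak c$. The measurable sets, measurable real functions and probabilities on $X$ are all traces of Borel objects, so one may quantify over them and over sequences of them. The same holds with $X^{\mathbb N}\times\Omega$ in place of $X$. For example, a thick $X$ is perfect exactly when it contains a Borel set of measure 1, which is an intrinsic condition.

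We first analyze polar sets. Let $C\subset\Omega\times Y$ be measurable, with sections $C_y\subset\Omega$.

**Definition 2.** An *admissible kernel in $C$ over $B\in\mathcal B$* is a measurable family $(\mu_y)_{y\in B}$ of Borel probabilities on $\Omega$ such that $\mu_y(C_y)=1$ and $\int_B\mu_y\,dQ\ll m$.

**Lemma 2.** *Let $\pi:\Omega\to W$ be continuous, with $W$ compact metric. There are a set $B\in\mathcal B$, an admissible kernel in $C$ over $B$ whose images $\pi\mu_y$ are all nonatomic, and measurable maps $f_j:Y\to W$, $j\in\mathbb N$, such that*
$$\{(x,y)\in C:y\notin B,\ \pi(x)\ne f_j(y)\text{ for all }j\}$$
*is marginally null in $\Omega\times Y$.*

*Proof:* The set $C$ is the preimage of a Borel set under $\mathrm{id}\times\varphi$ for some measurable $\varphi:Y\to G$. The conclusion pulls back along $\varphi$, so we may assume that $Y=G$ with its Borel sets.

Countably many kernels can be patched together. Hence there is a set $B$ of largest measure over which a kernel of the required kind exists. Let $\mathcal K$ be the set of subcouplings carried by $C\cap(\Omega\times B^c)$. It is a Borel set of measures and is closed under mixtures. For $\mu\in\mathcal K$ let $\hat\mu$ be its image on $W\times Y$.

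Disintegrate $\mu\in\mathcal K$ over $Y$ as $(\mu_y)$. The set $\{(x,y):\pi\mu_y(\{\pi x\})=0\}$ is $\mu$-null, since otherwise the disintegration of the restriction of $\mu$ to it would enlarge $B$. By the Lusin-Novikov theorem, $\hat\mu$ is therefore carried by a countable union $\Gamma$ of graphs of Borel maps $Y\to W$. For a fixed such $\Gamma$, the measures carried by $\Gamma$ with $Y$-marginal at most $Q$ form a norm separable set, because they embed in $L^1(Y\times\mathbb N)$.

We claim that $\{\hat\mu:\mu\in\mathcal K\}$ is norm separable. If not, there are $\varepsilon>0$ and an uncountable $\mathcal K_0\subset\mathcal K$ whose distinct members satisfy $\|\hat\mu-\hat\nu\|>\varepsilon$. Refine the weak topology of $\mathcal K$ to a Polish topology with the same Borel sets. The relation $\|\hat\mu-\hat\nu\|>\varepsilon$ is open. After deleting countably many points, $\mathcal K_0$ has no isolated points. A Cantor scheme of open sets meeting $\mathcal K_0$ then gives a Cantor set $\mathcal K_1\subset\mathcal K$ whose distinct members satisfy the same inequality.

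Mix the members of $\mathcal K_1$ by a nonatomic probability. The mixture lies in $\mathcal K$, so its image is carried by some $\Gamma$. This $\Gamma$ carries $\hat\mu$ for uncountably many $\mu\in\mathcal K_1$, which contradicts separability for fixed $\Gamma$. The claim follows.

By the claim, a single $\Gamma$ carries every $\hat\mu$. Let $f_j$ be the maps that define it. The set in the statement is then polar, and Theorem 1 applies. □

**Lemma 3.** *Let $X\subset\Omega$ be thick, and suppose $C\cap(X\times Y)$ is polar in $X\times Y$.*

*(a) For every admissible kernel in $C$ over $B$ there is a measurable family of compact sets $F_y$ such that, for almost all $y\in B$, $F_y\subset C_y\setminus X$ and $F_y$ is the support of a nonzero measure bounded by $\mu_y$.*

*(b) There are $B\in\mathcal B$ and a measurable family of Cantor sets $F_y\subset C_y\setminus X$, $y\in B$, such that $C\cap(X\times B^c)$ is marginally null.*

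*Proof:* (a) Put $\mu=\int_B\mu_y\otimes\delta_y\,dQ$. Its trace on $X\times Y$ has absolutely continuous marginals and is carried by a polar set, so it vanishes. Thus $\mu$ is carried by a measurable $E\subset C$ disjoint from $X\times Y$.

Write $E=(\mathrm{id}\times\varphi)^{-1}(\tilde E)$ with $\varphi:Y\to G$ measurable and $\tilde E$ Borel. Choose compact sets $E_j\subset\tilde E$ whose union carries the image of $\mu$. For almost every $y\in B$ there is a first $j$ with $\mu_y((E_j)_{\varphi(y)})>0$. Let $F_y$ be the support of the restriction of $\mu_y$ to this section. The family is measurable, since $F_y$ meets an open set exactly when the restricted measure charges that set.

(b) Apply Lemma 2 with $\pi$ the identity. After a null set is removed from $B$, part (a) gives the sets $F_y$. They are Cantor sets, being supports of nonatomic measures on $\Omega$.

It remains to treat the graph of each $f_j$. Choose an $m$-null Borel set $N$ outside which the law of $f_j$ is absolutely continuous. Then $\delta_{f_j(y)}$ is an admissible kernel in $C$ over $\{y:f_j(y)\in C_y\setminus N\}$. By (a), $f_j(y)\notin X$ for almost all such $y$. So the graph meets $C\cap(X\times Y)$ in a marginally null set. □

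The next lemma is in the spirit of Erdős, Kunen and Mauldin (1981), who constructed null sets meeting all translates of a perfect set. What matters here is that $\mathcal F_\tau$ does not depend on $\sigma$.

**Lemma 4.** *Let $K$ be a Cantor set and $\tau$ a Borel probability on the space of its Cantor subsets. There is a Borel set $\mathcal F_\tau$ with $\tau(\mathcal F_\tau)=1$ and the following property. Every Borel probability $\sigma$ on $K$ is carried by a Borel set $D$ such that $D\cap F$ is meager in $F$ for all $F\in\mathcal F_\tau$.*

*Proof:* List the clopen subsets of $K$ as $O_1,O_2,\dots$. Call a continuous map $\chi:K\to\{1,\dots,2^r\}$ *good for $F$* if it takes all $2^r$ values on every nonempty set $F\cap O_j$ with $j\le r$.

Assign independent uniform values to the cells of a finite clopen partition of $K$. Each nonempty $F\cap O_j$ is infinite. So for fixed $F$, the probability of obtaining a good map tends to 1 as the mesh tends to 0. By dominated convergence and Fubini's theorem, there is a map $\chi_r$ that is good for all $F$ outside a set of $\tau$-measure less than $2^{-r}$. Let $\mathcal F_\tau$ be the set of $F$ for which all but finitely many $\chi_r$ are good. It has measure 1.

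Given $\sigma$, choose a level set $J_r$ of $\chi_r$ with $\sigma(J_r)\le2^{-r}$, and put $D=K\setminus\limsup J_r$. Then $\sigma(D)=1$. For $F\in\mathcal F_\tau$, each set $F\cap\bigcup_{r\ge s}J_r$ is open and dense in $F$. □

Fix a Cantor set $K\subset G$ that is linearly independent over the two-element field. For example, identify $\mathbb N$ with the binary tree and take the indicators of its branches. Distinct translates of $K$ then have at most two common points. Define the closed set
$$C_0=\{((w,v),(w,z)):v+z\in K\}\subset\Omega\times\Omega.$$

**Definition 3.** A thick set $X\subset\Omega$ has *full gap* if there is a thick $Y\subset\Omega$ such that $S(1_{C_0})=0$ and $I(1_{C_0})=1$ on $X\times Y$.

**For the following construction and Propositions 1–3 we assume CH.** With indices $\xi<\omega_1$, enumerate

- the Borel probabilities $\sigma_\xi$ on $K$;
- the Borel probabilities $\tau_\xi$ on the space of Cantor subsets of $K$, with $\tau_0$ the point mass at $K$;
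- the $m$-integrable Borel functions $g_\xi$ on $\Omega$;
- the Haar null Borel sets $N_\xi\subset G$.

Fix $\eta<\omega_1$. For each $\xi\le\eta$, apply Lemma 4 to $\tau_\xi$ and to a mixture of all $\sigma_{\xi'}$, $\xi'\le\eta$, with positive weights. The intersection of the resulting sets is a Borel set $D_\eta\subset K$ such that, for all $\xi\le\eta$,
$$\sigma_\xi(D_\eta)=1,\qquad D_\eta\cap F\text{ is meager in }F\text{ for all }F\in\mathcal F_{\tau_\xi}.\tag{2}$$
In particular $D_\eta$ is meager in $K$. So for each $\alpha<\omega_1$ we can pick $k_\alpha\in K\setminus\bigcup_{\eta<\alpha}D_\eta$.

By recursion on $\alpha$, choose points
$$y_{\alpha j}=(w_{\alpha j},z_{\alpha j}),\qquad x_{\alpha j}=(w_{\alpha j},z_{\alpha j}+k_\alpha)\qquad(j\in\mathbb N)$$
so that all the $w_{\alpha j}$ are distinct and, for $\xi\le\alpha$, we have $w_{\alpha j}\notin N_\xi$ and
$$\lim_N\frac1N\sum_{j\le N}g_\xi(x_{\alpha j})=\lim_N\frac1N\sum_{j\le N}g_\xi(y_{\alpha j})=\int g_\xi\,dm.\tag{3}$$
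At each stage, almost every independent sample $(y_{\alpha j})_j$ from $m$ has these properties.

The set $R=\{w_{\alpha j}:\alpha<\omega_1,\ j\in\mathbb N\}$ meets every null set in a countable set. Every Cantor set contains a null Cantor set, so $R$ contains no uncountable compact set.

**Definition 4.** A sequence $a=(a_\alpha)$ of length at most $\omega_1$ is *thin* if $a_\alpha\subset\alpha$ and $a_\alpha\cap\beta\in\{a_\gamma:\gamma\le\beta\}$ for all indices $\alpha,\beta$. A thin sequence of length $\omega_1$ is

- *threaded* if there is an unbounded $d\subset\omega_1$ with $a_\alpha=d\cap\alpha$ for unboundedly many $\alpha$;
- *broken* if $\{\delta:a_\delta=\emptyset\}$ is stationary, that is, meets every closed unbounded subset of $\omega_1$.

For a thin sequence $a$ of length $\omega_1$ put
$$H_\alpha=\bigcup_{\eta\in a_\alpha}D_\eta,\qquad X_a=\Omega\setminus\bigcup_{\alpha,j}\big(\{w_{\alpha j}\}\times(z_{\alpha j}+H_\alpha)\big).$$
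Each $H_\alpha$ is Borel. The set $X_a$ contains every $x_{\alpha j}$, so it is thick by (3).

**Proposition 1.** *If $a$ is threaded, then $X_a$ has full gap.*

*Proof:* Take $d$ as in Definition 4. Let $J=\{\alpha:a_\alpha=d\cap\alpha\}$ and $Y=\{y_{\alpha j}:\alpha\in J,\ j\in\mathbb N\}$. By (3), $Y$ is thick.

Suppose $f\oplus g\ge1_{C_0}$ on $X_a\times Y$, with $f$ and $g$ integrable. They are restrictions of integrable Borel functions. For $\alpha\in J$ we have $(x_{\alpha j},y_{\alpha j})\in C_0$, so $f(x_{\alpha j})+g(y_{\alpha j})\ge1$. Averaging over $j$ for a large $\alpha\in J$ gives $\int f+\int g\ge1$. Hence $I(1_{C_0})=1$.

Suppose that a coupling on $X_a\times Y$ charges $C_0$. The conditional law of $v+z$ given $C_0$ is some $\sigma_\xi$. Choose $\eta\in d$ with $\eta\ge\xi$. Countable subsets of $Y$ are null. So by (2) there is a point $((w,v),y_{\alpha j})$ of $C_0\cap(X_a\times Y)$ with $\alpha>\eta$ and $v+z_{\alpha j}\in D_\eta$. But then $\eta\in a_\alpha$, so $(w,v)\notin X_a$. This contradiction shows that $S(1_{C_0})=0$. □

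**Proposition 2.** *If $a$ is broken, then $X_a$ is a duality space.*

*Proof:* Write $X=X_a$. Let $(Y,\mathcal B,Q)$ be arbitrary, and let $C\subset\Omega\times Y$ be measurable with $C\cap(X\times Y)$ polar. By Lemma 1 it suffices to show that $C\cap(X\times Y)$ is marginally null.

$1^0$. Apply Lemma 2 with $\pi(w,v)=w$, and apply Lemma 3(a) to the resulting kernel. For almost every $y\in B$, the set $\pi(F_y)$ is a compact subset of $R$ carrying a nonzero nonatomic measure. There is no such set, so $Q(B)=0$. Treating the countably many maps $f_j$ separately, we may assume that
$$C\subset\{((w,v),y):w=f(y)\}$$
for a single measurable $f:Y\to G$.

$2^0$. For this $C$, take $B$ and $F_y$ from Lemma 3(b). It remains to treat $C\cap(X\times B)$.

For $y\in B$ the set $F_y$ lies outside $X$, so $f(y)=w_{\alpha j}$ for a unique pair $(\alpha,j)$. Put $\alpha(y)=\alpha$ and $\zeta(y)=z_{\alpha j}$. Then
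$$(f(y),v)\in X\iff v+\zeta(y)\notin H_{\alpha(y)}.\tag{4}$$

We do not need $\alpha(\cdot)$ to be measurable, but we need $\zeta$ to be. A Cantor subset of $G$ lies in at most one translate $z+K$. The map sending it to $z$ has closed graph and takes values in a compact space, so it is continuous on its domain. Its value at the projection of $F_y$ to the second coordinate is $\zeta(y)$. Hence $\zeta$ is measurable.

$3^0$. For $\gamma<\omega_1$ define the measurable set
$$C^\gamma=\{((w,v),y)\in C:y\in B,\ v+\zeta(y)\notin H_\gamma\}.$$
Apply Lemma 3(b) to $C^\gamma$. We obtain $B_\gamma\subset B$ such that $C^\gamma\cap(X\times B_\gamma^c)$ is marginally null, together with Cantor sets in $C^\gamma_y\setminus X$ for $y\in B_\gamma$. Project these to the second coordinate and translate by $\zeta(y)$. By (4), this gives a measurable family of Cantor sets
$$\Phi^\gamma_y\subset H_{\alpha(y)}\setminus H_\gamma\subset K\qquad(y\in B_\gamma).\tag{5}$$

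If $Q(B_\gamma)>0$, the conditional law of this family is some $\tau_{\xi(\gamma)}$. Removing a null set from $B_\gamma$, we may assume that $\Phi^\gamma_y\in\mathcal F_{\tau_{\xi(\gamma)}}$ for all $y\in B_\gamma$. If $Q(B_\gamma)=0$, replace $B_\gamma$ by $\emptyset$ and put $\xi(\gamma)=0$.

$4^0$. The ordinals $\delta>0$ such that $\xi(\gamma)<\delta$ for all $\gamma<\delta$ form a closed unbounded set. Choose one with $a_\delta=\emptyset$. We claim that
$$C\cap(X\times B)\subset\bigcup_{\gamma<\delta}C^\gamma\cap(X\times B_\gamma^c).$$
The right side is a countable union of marginally null sets, so the claim finishes the proof.

Let $(x,y)$ belong to the left side, and put $\alpha=\alpha(y)$. Since $a$ is thin and $a_\delta=\emptyset=a_0$, there is $\gamma<\delta$ with $a_\alpha\cap\delta=a_\gamma$. Then $H_\gamma\subset H_\alpha$, and (4) gives $(x,y)\in C^\gamma$.

Suppose $y\in B_\gamma$. By (5), $\Phi^\gamma_y$ is covered by the countably many sets $D_\eta$ with $\eta\in a_\alpha$ and $\eta\ge\delta$. Since $\delta>\xi(\gamma)$, each of them is meager in $\Phi^\gamma_y$ by (2). This contradicts the Baire category theorem. Hence $y\notin B_\gamma$. □

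The next proof adapts the category argument which shows that the closed unbounded filter is not a generalized Borel set (see Halko and Shelah (2001)).

**Proposition 3.** *For every intrinsic class $\mathfrak A$ there are a threaded $a$ and a broken $b$ such that $X_a\in\mathfrak A$ if and only if $X_b\in\mathfrak A$.*

*Proof:* Let $\mathbb P$ be the set of thin sequences of countable nonzero length. A subset of $\mathbb P$ is *dense* if it contains an extension of every member of $\mathbb P$. Given a family $\mathcal D$ of dense sets, a thin sequence of length $\omega_1$ is *$\mathcal D$-generic* if it has an initial segment in each member of $\mathcal D$.

$1^0$. We claim that for every intrinsic $\mathfrak A$ there is a family $\mathcal D$ of at most $\aleph_1$ dense sets with the following property. Every $\mathcal D$-generic sequence has an initial segment $p\in\mathbb P$ such that the truth value of "$X_b\in\mathfrak A$" is the same for all $\mathcal D$-generic $b$ extending $p$.

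The statement $x\in X_b$ depends on at most one term of $b$, so the claim holds for the generating classes. It passes to complements.

Let $\mathfrak A$ be the union of at most $\aleph_1$ classes $\mathfrak A_i$, with families $\mathcal D_i$, and put $\mathcal D'=\bigcup\mathcal D_i$. Consider the set of $p$ on whose $\mathcal D'$-generic extensions the truth value is constant. This set is dense. Indeed, given $p$, either no $\mathcal D'$-generic extension $b$ has $X_b\in\mathfrak A$, or one has $X_b\in\mathfrak A_i$ for some $i$, and then a sufficiently long initial segment of this $b$ will do. Adding this dense set to $\mathcal D'$ proves the claim.

It now suffices to show that every $p\in\mathbb P$ has both a broken and a threaded $\mathcal D$-generic extension.

$2^0$. Build a chain of length $\omega_1$ starting from $p$. At each step, append $\emptyset$ and then extend into the next dense set. Take unions at limits. The lengths of the members of the chain form a closed unbounded set on which the resulting sequence has empty terms. So this sequence is broken.

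$3^0$. A *marked sequence* is a pair $(p,d)$ where $p\in\mathbb P$ and $d$ is a term of $p$. If $p$ has length $\gamma$, we say that $(p',d')$ extends $(p,d)$ when $p'$ extends $p$ and $d'\cap\gamma=d$. The definition of thinness gives the following facts.

(M1) If $p'$ extends $p$, then $(p',d)$ extends $(p,d)$.

(M2) Appending the two terms $d$ and $d\cup\{\gamma\}$ to $p$, and marking the second, gives an extension of $(p,d)$.

(M3) Every countable chain has a common extension. If the chain has no last member, take the union of its sequences and append the union of its marks as the new mark.

Build a chain of length $\omega_1$. At each step use (M2), and then use (M1) to enter the next dense set. Use (M3) at limits. Let $a$ be the resulting sequence and $d$ the union of the marks. Each use of (M2) gives an ordinal $\gamma\in d$ with $a_\gamma=d\cap\gamma$. So $a$ is threaded. □

These propositions give our first main result. In part (ii), a *formula over the reals* is a formula $\psi(X,Z)$ of second order arithmetic with two additional predicates for subsets $X,Z$ of $\Omega$. Its quantifiers range over integers and reals, and hence also over codes for Borel sets, functions and measures. The set $Z$ can code any family of at most $\mathfrak c$ subsets of $X$, such as a compact class or a base for a topology. It can also code a strategy in a game whose moves are Borel sets.

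**Theorem 2 (Impossibility Theorem).**

*(i) Assume CH. Every intrinsic class that contains all thick duality spaces $X\subset\Omega$ contains a set with full gap. In particular, the thick duality spaces do not form an intrinsic class.*

*(ii) If ZFC is consistent, there is no formula over the reals $\psi$ for which ZFC, or even ZFC + CH, proves the following: a thick $X\subset\Omega$ is a duality space if and only if $\psi(X,Z)$ holds for some $Z\subset\Omega$.*

*Proof:* Part (i) follows from Propositions 1–3.

For (ii) we use the standard device of forcing a sequence and then a thread through it (compare Cummings, Foreman and Magidor (2001)). Start from a model $V$ of CH, and fix in $V$ the enumerations, sets and points chosen above. Force with the marked sequences to obtain $V'$, and let $a$ be the generic thin sequence. By (M3) no reals are added. So CH holds in $V[a]$ and in $V'$, and the chosen objects keep their properties in both models. By (M1), $a$ is $\mathbb P$-generic over $V$. By (M2), $a$ is threaded in $V'$.

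In $V[a]$ the sequence $a$ is broken. To see this, let $p_0$ force that $\dot E$ is closed and unbounded. Choose extensions $p_r$ of increasing lengths $\gamma_r$ so that $p_{r+1}$ forces some ordinal in $[\gamma_r,\gamma_{r+1})$ into $\dot E$. Put $\delta=\sup\gamma_r$ and append $\emptyset$ to $\bigcup p_r$. The resulting condition forces $\delta\in\dot E$ and $a_\delta=\emptyset$.

Thus $X_a$ is a duality space in $V[a]$ and has full gap in $V'$. A characterization as in (ii) would give $Z\in V[a]$ with $\psi(X_a,Z)$. The two models have the same reals, so $\psi(X_a,Z)$ would also hold in $V'$. Then $X_a$ would be a duality space in $V'$, which is a contradiction. □

## 4 Duality Costs, Stability and Diagonals

We now work in ZFC, with any finite number $n\ge2$ of marginals.

**Definition 5.** A *diagonal* of a function $h$ on $X_1\times\dots\times X_n$ consists of a set $T$, maps $u_i:T\to X_i$ and numbers $\theta_0<\theta_1$ such that
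$$h(u_1(t),\dots,u_n(t))\ge\theta_1\quad\text{for all }t\in T,$$
$$h(u_1(t_1),\dots,u_n(t_n))\le\theta_0\quad\text{for all pairwise distinct }t_1,\dots,t_n\in T.$$
It is *uncountable* if $T$ is. It is a *Cantor diagonal* if the $X_i$ are Polish, $T$ is a Cantor set and the $u_i$ are continuous.

We use a theorem of Mycielski (1967): if $\nu$ is a nonatomic Borel probability on a Polish space and $N$ is $\nu^n$-null, then there is a Cantor set none of whose $n$-tuples of distinct points lies in $N$.

**Proposition 4.** *Let $h$ be bounded and measurable on a product of $n$ arbitrary probability spaces. If $h$ has no uncountable diagonal, then $S_{ac}(h)=S(h)=I(h)$. For Borel probabilities on Polish spaces, it is enough that $h$ have no Cantor diagonal.*

*Proof:* Suppose $S_{ac}(h)<I(h)$. Take $f_i$ from Lemma 1, applied to the absolutely continuous couplings. The set $Z=\{h>\oplus f_i\}$ is null for $\otimes P_i$. It is not marginally null, since otherwise $I(h)\le S_{ac}(h)$. Hence there are rationals $r_i$ and a rational $\theta_1>\theta_0:=\sum r_i$ such that
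$$Z_0=\{h\ge\theta_1\}\cap\prod_i\{f_i\le r_i\}\subset Z$$
is not marginally null. Points $u(t)\in Z_0$ form a diagonal as soon as all mixed tuples $(u_1(t_1),\dots,u_n(t_n))$ with pairwise distinct indices lie outside $Z$.

Choose $u(t)\in Z_0$ by recursion on $t<\omega_1$, preserving the following condition. Whenever some of the coordinates $i$ are fixed at values $u_i(t_i)$ with pairwise distinct $t_i$, the resulting section of $Z$ is null for the product of the remaining measures. When all coordinates are fixed, this means that the tuple is outside $Z$.

Each stage imposes countably many requirements, and each requirement involves only one coordinate of the new point. By Fubini's theorem they exclude only a marginally null set. So the recursion continues and gives an uncountable diagonal.

In the Polish case, $Z_0$ is not polar by Theorem 1. Hence it carries a probability $\nu$ with absolutely continuous marginals. The mixed tuple formed from $n$ independent $\nu$-distributed points has an absolutely continuous law, so it lies outside $Z$ almost surely. Since $Z_0\subset Z$, this also shows that $\nu$ has no atoms. Mycielski's theorem gives a Cantor set $T\subset Z_0$ whose coordinate projections form a diagonal. □

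For the converse we need spaces on which the identity matrix has a maximal duality gap. Let $\kappa$ be the least cardinality of a non-null set of reals. Every nonatomic Borel probability on a Polish space has a thick set of size $\kappa$. By Grzegorek (1980), there is a set $L\subset G$ of size $\kappa$ that is null for every nonatomic finite Borel measure. Both facts are in Fremlin (2003), 439F.

We hide the points of $L$ in very sparse perturbations, in a way reminiscent of the coding of Kučera (1985). Let $\mathbb T=\mathbb R/\mathbb Z$ and let $\lambda$ be Haar measure on $\mathbb T\times G$. Write $w_i$ for the first coordinate of $x_i\in\mathbb T\times G$.

**Proposition 5.** *There are thick sets $X_1,\dots,X_n\subset\mathbb T\times G$ such that each set $\{w_i=w_j\}$ with $i\ne j$ is polar, while $\Delta=\{w_1=\dots=w_n\}$ satisfies $I(1_\Delta)=1$.*

*Proof:* $1^0$. There is a thick $\Gamma\subset\mathbb T\times G$ of size $\kappa$ on which the first projection is injective.

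If $\kappa=\mathfrak c$, choose recursively one point from each compact set of positive measure, always with a new first coordinate. If $\kappa<\mathfrak c$, take thick sets $A\subset\mathbb T$ and $A'\subset G$ of size $\kappa$, and a Borel injection $\iota:G\to\mathbb R$. For all but at most $\kappa$ real numbers $t$, the map $(s,v)\mapsto s+t\iota(v)\pmod 1$ is injective on $A\times A'$. For such a $t$, let $\Gamma$ be the image of the thick set $A\times A'$ under the measure preserving Borel automorphism $(s,v)\mapsto(s+t\iota(v),v)$.

Fix an injection $c:\Gamma\to L$. Let $e_q$ be the $q$-th unit vector of $G$, viewed as an element of $\mathbb T\times G$. For $x\in\Gamma$ and a strictly increasing sequence $r=(r_l)$ of positive integers put
$$x^{i,r}=x+\sum_l e_{2nr_l+2(i-1)+c(x)_l}.$$
Let $X_i$ be the set of all the points $x^{i,r}$.

$2^0$. Let $F$ be compact and $\varepsilon>0$. Put $F_0=F$ and
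$$F_l=F_{l-1}\cap\bigcap_{0\le q<2n}(F_{l-1}+e_{2nr_l+q}).$$
Translation is continuous in $L^1$, so we can choose the $r_l$ successively with $\lambda(F_{l-1}\setminus F_l)<\varepsilon2^{-l}$. We may take $r_1$ as large as we wish. The set $F'=\bigcap F_l$ satisfies $\lambda(F\setminus F')<\varepsilon$.

Let $x\in F'\cap\Gamma$. Adding to $x$ the terms with indices $l,l-1,\dots,1$, in this order, shows that every partial sum of $x^{i,r}$ lies in $F$. Hence $x^{i,r}\in F$. It follows that $X_i$ meets every compact set of positive measure, so $X_i$ is thick.

$3^0$. Let $f_i$ be integrable Borel functions with $\oplus f_i\ge1_\Delta$ on $\prod X_i$. By Lusin's theorem they are all continuous on a compact set $F$ with $\lambda(F)>1-\varepsilon$. Apply $2^0$ with $r_1$ so large that $|f_i(x^{i,r})-f_i(x)|<\varepsilon$ for all $i$ and all $x\in F'\cap\Gamma$.

Since $(x^{1,r},\dots,x^{n,r})\in\Delta$, we get $\sum f_i(x)\ge1-n\varepsilon$ on $F'\cap\Gamma$, and hence almost everywhere on $F'$. Letting $\varepsilon\to0$ gives $\sum f_i\ge1$ almost everywhere. Thus $I(1_\Delta)=1$.

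$4^0$. Let $i\ne j$, and let $x_i\in X_i$ and $x_j\in X_j$ satisfy $w_i=w_j$. Both points come from the same $x\in\Gamma$. Add their second coordinates, and keep only the positions congruent to $2i-2$ or $2i-1$ modulo $2n$. The position of the $l$-th remaining 1 has parity $c(x)_l$. So on $\{w_i=w_j\}$, the point $c(x)\in L$ is a measurable function of $(x_i,x_j)$.

If a coupling charged this set, the conditional law of $c(x)$ would be a Borel probability giving $L$ outer measure 1. This law would be nonatomic, because $c(x)$ determines $w_i$ and $w_i$ is uniformly distributed. That contradicts the choice of $L$. □

**Definition 6.** Let $h$ be a bounded Borel function on a product $U_1\times\dots\times U_n$ of Polish spaces. A *formulation* of $h$ consists of probability spaces $X_i$ and measurable maps $\varphi_i:X_i\to U_i$. Its cost is $h_\varphi(x)=h(\varphi_1(x_1),\dots,\varphi_n(x_n))$.

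Every bounded measurable cost on a finite product of probability spaces arises in this way. Given a formulation, we compute $S(h)$, $I(h)$ and $S_{ac}(h)$ with the laws of the $\varphi_i$ as marginals. Pulling back densities and dual functions, and using Theorem 1, gives
$$S_{ac}(h)\le S(h_\varphi)\le I(h_\varphi)\le I(h)=S(h).\tag{6}$$

**Theorem 3 (Equivalence Theorem for Costs).** *For a bounded Borel function $h$ on a product of $n\ge2$ Polish spaces, the following are equivalent:*

*(a) $S(h_\varphi)=I(h_\varphi)$ for every formulation;*

*(b) $S(h_\varphi)=S(h)$ for every formulation;*

*(c) $I(h_\varphi)=I(h)$ for every formulation;*

*(d) $S_{ac}(h)=S(h)$ for all Borel marginals;*

*(e) $h$ has no Cantor diagonal.*

*Proof:* By Proposition 4, (e) implies (d). By (6), (d) implies (a), (b) and (c).

Suppose $h$ has a Cantor diagonal, and let $\iota:\mathbb T\to T$ be a Borel injection. On the spaces of Proposition 5 put $\varphi_i(x_i)=u_i(\iota(w_i))$. Under every coupling the $w_i$ are almost surely pairwise distinct, so $S(h_\varphi)\le\theta_0$. With $M=\inf h$ we have $h_\varphi\ge M+(\theta_1-M)1_\Delta$, so $I(h_\varphi)\ge\theta_1$. Hence (a) fails. By (6) we get $S(h)=I(h)\ge\theta_1$, so (b) fails too.

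Finally, take pairwise disjoint thick subsets $X_i$ of $\mathbb T$, with $\varphi_i=u_i\circ\iota$. The laws of the $\varphi_i$ are the same as before, but now $h_\varphi\le\theta_0$ everywhere. So (c) fails. □

## 5 Consequences and Comments

The following statements concern two marginals and hold in ZFC.

**C1.** *If $X_1$ is a separable metric space with a Borel probability and $X_2$ is arbitrary, then (D) holds for every bounded, jointly measurable $h$ that is lower semicontinuous in $x_1$.*

Indeed, given a diagonal, the open set $\{x:h(x,u_2(t))>\theta_0\}$ contains $u_1(s)$ exactly when $s=t$. So $T$ is countable, and Proposition 4 applies. The corresponding results of Rigo (2020) assume continuity in one variable or joint semicontinuity.

**C2.** *The indicator of a Borel preorder $\preceq$ on a Polish space satisfies (D) in every formulation if and only if there is no Cantor set of pairwise incomparable points.*

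Such a Cantor set is itself a diagonal. Conversely, for a diagonal and $s\ne t$ we have $u_1(t)\preceq u_2(t)$ and $u_1(s)\not\preceq u_2(t)$, so $u_1(s)\not\preceq u_1(t)$. Thus the order of $\mathbb R$ satisfies (D) in every formulation, while the coordinatewise order of $\mathbb R^2$ does not.

**C3.** *Some probability spaces are not duality spaces, and some duality spaces are not strong.*

The first statement is contained in Proposition 5. For the second, let $X\subset\Omega$ be a Bernstein set. It is thick and its complement contains no Cantor set, so $B=\emptyset$ in Lemma 3(b). By Lemma 1, $X$ is a duality space. It is not perfect, and so it is not strong by Ramachandran and Rüschendorf (2000).

**Comments:** 1. CH cannot be deleted from the first assertion of Theorem 2(i). Suppose the null ideal has a base of $\aleph_1$ Borel sets and $2^{\aleph_1}=\mathfrak c$, as in the Sacks model (see Bartoszyński and Judah (1995)).

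Let $X$ have full gap, with witness $Y$. For each set $N$ of the base, choose a point of $C_0\cap((X\setminus N)\times(Y\setminus N))$. Let $Y'$ be the set of their second coordinates, with the normalized trace of $m$. In $X\times Y'$ the set $C_0$ is polar and not marginally null. So (D) fails there, since $I(1_C)=0$ would make $C$ marginally null (add up nonnegative majorants with summable integrals).

There are only $\mathfrak c$ such spaces $Y'$, and the failure of (D) against a fixed one is an intrinsic property of $X$. In this model, therefore, an intrinsic class separates the duality spaces from the sets with full gap.

2. The following questions are not settled here.

> *Q1.* Does ZFC alone prove that the thick duality spaces do not form an intrinsic class? Comment 1 does not decide this, because second marginals need not be countably generated.
>
> *Q2.* Theorem 3 lets the marginals vary. If $S_{ac}(h)<S(h)$ for given marginals, is there always a formulation with these same laws in which (D) fails?

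## References

[1] BARTOSZYŃSKI, T. and JUDAH, H.: *Set Theory: On the Structure of the Real Line.* A K Peters, Wellesley, 1995.

[2] BEIGLBÖCK, M., LÉONARD, C. and SCHACHERMAYER, W.: On the duality theory for the Monge-Kantorovich transport problem. arXiv:1010.5403 (2010).

[3] BEIGLBÖCK, M., NUTZ, M. and TOUZI, N.: Complete duality for martingale optimal transport on the line. *Ann. Probab.* **45**, 3038-3074 (2017).

[4] CUMMINGS, J., FOREMAN, M. and MAGIDOR, M.: Squares, scales and stationary reflection. *J. Math. Log.* **1**, 35-98 (2001).

[5] ERDŐS, P., KUNEN, K. and MAULDIN, R.D.: Some additive properties of sets of real numbers. *Fund. Math.* **113**, 187-199 (1981).

[6] FAN, K.: Minimax theorems. *Proc. Nat. Acad. Sci. USA* **39**, 42-47 (1953).

[7] FREMLIN, D.H.: *Measure Theory, Vol. 4.* Torres Fremlin, Colchester, 2003.

[8] GRZEGOREK, E.: Solution of a problem of Banach on σ-fields without continuous measures. *Bull. Acad. Polon. Sci. Sér. Sci. Math.* **28**, 7-10 (1980).

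[9] HALKO, A. and SHELAH, S.: On strong measure zero subsets of ${}^\kappa2$. *Fund. Math.* **170**, 219-229 (2001).

[10] HAYDON, R. and SHULMAN, V.: On a measure-theoretic problem of Arveson. *Proc. Amer. Math. Soc.* **124**, 497-503 (1996).

[11] KECHRIS, A.S.: *Classical Descriptive Set Theory.* Springer, New York, 1995.

[12] KELLERER, H.G.: Duality theorems for marginal problems. *Z. Wahrscheinlichkeitstheor. Verw. Geb.* **67**, 399-432 (1984).

[13] KUČERA, A.: Measure, $\Pi^0_1$-classes and complete extensions of PA. In: *Recursion Theory Week*, Lecture Notes in Math. **1141**, 245-259 (1985).

[14] MYCIELSKI, J.: Algebraic independence and measure. *Fund. Math.* **61**, 165-169 (1967).

[15] RAMACHANDRAN, D. and RÜSCHENDORF, L.: A general duality theorem for marginal problems. *Probab. Theory Related Fields* **101**, 311-319 (1995).

[16] RAMACHANDRAN, D. and RÜSCHENDORF, L.: Duality and perfect probability spaces. *Proc. Amer. Math. Soc.* **124**, 2223-2228 (1996).

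[17] RAMACHANDRAN, D. and RÜSCHENDORF, L.: On the Monge-Kantorovich duality theorem. *Theory Probab. Appl.* **45**, 350-356 (2000).

[18] RIGO, P.: A note on duality theorems in mass transportation. *J. Theoret. Probab.* **33** (2020); arXiv:1907.07059.

[19] VERSHIK, A.M., ZATITSKIY, P.B. and PETROV, F.V.: Virtual continuity of measurable functions and its applications. *Russian Math. Surveys* **69** (2014); arXiv:1410.0898.
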